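# Guaranteed Precision Gain in Convex Approximation Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-neuron approximations of an activation layer lie between two extremes: the Cartesian product of the single-neuron hulls, which is cheap, and the exact convex hull, which is intractable. Existing lifting methods are sound, but do not guarantee to close any fraction of the gap between the two.

We determine when such a guarantee is possible. An algorithm has *share* $\theta$ if, given any direction, it returns a valid constraint that closes at least a fraction $\theta$ of the gap in that direction. For one layer with a continuous, piecewise linear, non-affine activation, we prove a trichotomy over all template domains with two-sided bounds. Monotone two-variable templates, such as zones, admit share 1 in polynomial time by classical tools. All other two-variable templates, including octagons, admit share $\Omega(1/\sqrt{\log N})$, where $N$ counts neurons, constraints and linear pieces. On these templates the problem is equivalent to estimating the optimum of Min 2CNF Deletion. If a template has a row with three or more variables, no positive share is possible unless P = NP. The main tool is a discretization of two-variable polytopes whose size does not depend on the numerical data.

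For convex piecewise linear activations we also treat layers with arbitrary weights. Ellipsoidal inputs admit every fixed share below 1, using polynomially many exactly solved cone programs. Zonotopes admit a share of inverse square-root-logarithmic order for upper constraints, but no positive share in general unless P = NP.

**Additional Key Words and Phrases:** Approximation Lifting, Multi-Neuron Relaxation, Abstract Domains, Approximation Algorithms

## 1 Introduction

Scalable verifiers for deep neural networks (DNNs) replace each activation layer by a convex over-approximation. Approximating neurons one by one is fast, but its precision is limited [25]. Multi-neuron methods [18, 22, 28] recover some of the loss by relating several neurons.

Li and Hao [17] framed the passage from the first kind of approximation to the second as *Convex Approximation Lifting* (CAL). A CAL problem has two extreme solutions, the Cartesian product (*Cart*) and the convex hull (*Conv*). They asked for solutions that gain precision over *Cart* without the cost of *Conv*, and proposed the *Support Triangle Machine* (STM).

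**Motivation.** The precision gain of STM, like that of its predecessors, is established by experiments on a few neurons at a time. This leaves the basic question open: on which input sets can an efficient method be guaranteed to gain precision, and how much? Using larger groups of neurons does not settle it. Even on an octagon, the exact hulls of all proper subgroups of a layer may together gain nothing in a direction where *Cart* is loose (Example 2.5).

**This Work.** We measure a method by its *share*, the fraction of the gap between *Cart* and *Conv* that it closes in every direction. The guarantee is relative, so it also covers gaps that are exponentially small compared with the data. Table 1 lists our results. All concern one layer of unbounded width.

*Table 1. Shares at polynomial cost for continuous piecewise linear activations. "None" assumes a non-affine activation and P ≠ NP.*

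| Input domain | Share |
|---|---|
| Monotone two-variable templates (zones) | $1$ |
| Other two-variable templates (octagons) | $\Omega(1/\sqrt{\log N})$ |
| Templates with a longer row (octahedra, polyhedra) | none |
| Zonotopes, all directions | none |
| Zonotopes with $d$ generators, upper directions, convex activation | $\Omega(1/\sqrt{\log (N+d)})$ |
| Ellipsoids, convex activation, exact cone programming | $1-\varepsilon$ for fixed $\varepsilon>0$ |

The central case is the second. It rests on two observations. *(i) On a two-variable polytope, the gap is the minimum of a sum of nonnegative terms, and on a finite grid these terms become weighted 2-clauses. (ii) A grid of polynomial size preserves this minimum up to a constant factor.* The first adapts known ideas from Boolean optimization. The second is the main technical step, since a uniform grid would need a resolution that depends on the numerical data.

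**Main Contributions.**

- We classify all template domains with two-sided bounds by the precision gain that can be guaranteed in polynomial time.
- We construct *support grids* for two-variable polytopes with arbitrary rational coefficients, and derive a lifting algorithm with share $\Omega(1/\sqrt{\log N})$.
- We show that improving the order of this share is equivalent to improving the estimation of Min 2CNF Deletion.
- We extend the analysis to zonotopes and ellipsoids.

**Paper Outline.** Sect. 2 states the problem and the main theorem. Sect. 3 constructs support grids, and Sect. 4 uses them for lifting. Sect. 5 proves the lower bounds. Sect. 6 treats zonotopes and ellipsoids. Sect. 7 discusses related work and Sect. 8 concludes.

**Notations.**

- Input data are rational and written in binary. Unless stated otherwise, $F:\mathbb R\to\mathbb R$ is continuous and piecewise linear with $k$ pieces. It acts on vectors coordinatewise.
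- A layer has $n$ neurons, an input polytope has $m$ inequalities, and $N=n+m+k$. For zonotopes and ellipsoids we put $m=0$.
- We write $h_K(c)=\max_{z\in K}\langle c,z\rangle$, and $\operatorname{med}$ for the coordinatewise median of three points.
- A function or inequality is *two-variable* if it involves at most two coordinates. A *two-variable polytope* is a polytope defined by such inequalities.

## 2 Guaranteed Precision Gain

This section defines the gap and states the trichotomy.

### 2.1 The Two Extreme Solutions

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, with coordinate projections $X_i$. Let $\mathcal S_i$ be the convex hull of the graph of $F$ over $X_i$. Put

$$\mathit{Conv}=\operatorname{conv}\{(x,F(x)):x\in X\},\qquad \mathit{Cart}=\{(x,y):x\in X,\ (x_i,y_i)\in\mathcal S_i\text{ for all }i\}.$$

Thus *Cart* keeps all input constraints and uses the best single-neuron approximations. For *ReLU* it is the triangle relaxation with exact bounds.

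For a direction $c=(a,b)$, let $f_i(t)=a_it+b_iF(t)$. Then $h_{\mathit{Conv}}(c)=\max_{x\in X}\sum_i f_i(x_i)$. The *gap* is

$$G=h_{\mathit{Cart}}(c)-h_{\mathit{Conv}}(c)\ge0 .$$

### 2.2 Problem Formulation

**Definition 2.1 (Lifter).** A *lifter* takes $(X,F,c)$ and returns a number $h\ge h_{\mathit{Conv}}(c)$, that is, a valid constraint $\langle c,(x,y)\rangle\le h$. It has *share* $\theta$ if always $h\le h_{\mathit{Cart}}(c)-\theta G$. It is *strict* if $h<h_{\mathit{Cart}}(c)$ whenever $G>0$.

Any positive share implies strictness. The constraints of a lifter with share $\theta$ define a CAL solution $\mathcal M$ with

$$\mathit{Conv}\subseteq\mathcal M\subseteq\theta\,\mathit{Conv}+(1-\theta)\,\mathit{Cart}.$$

**Definition 2.2 (Template).** A *row* is a finite tuple of nonzero rationals. A *template* $\mathcal T$ is a set of rows that is closed under negation. A *$\mathcal T$-polytope* is defined by bounds on all variables and by inequalities $\sum_j r_jx_{i_j}\le t$, where $r\in\mathcal T$, the indices $i_j$ are distinct, and $t$ is any rational.

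Zones use the rows $\pm(1,-1)$, and octagons [20] add $\pm(1,1)$. The TVPI domain [27] allows all rows of length two. Octahedra allow all rows with entries $\pm1$.

In *Min 2CNF Deletion* we are given nonnegatively weighted 2-clauses on $V$ Boolean variables, and $\mathrm{OPT}$ is the least weight falsified by an assignment. For a nondecreasing function $\alpha$, an *$\alpha$-estimator* is a deterministic polynomial-time algorithm that returns $L$ with $L\le\mathrm{OPT}\le\alpha(V)L$.

**Theorem 2.3 (Agarwal, Charikar, Makarychev and Makarychev [1]).** *Min 2CNF Deletion has a polynomial-size semidefinite relaxation that can be rounded, in expected polynomial time, to an assignment of cost $O(\sqrt{\log V})$ times the relaxation value.*

Solving this relaxation to sufficient accuracy gives an $O(\sqrt{\log V})$-estimator. Our main result is the following.

**Theorem 2.4 (Trichotomy).** *Fix a template $\mathcal T$ and a continuous, piecewise linear, non-affine $F$. Consider polynomial-time lifters on $\mathcal T$-polytopes.*

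1. *If all rows have length at most two, and those of length two have entries of opposite signs, then there is a lifter with share $1$.*
2. *If all rows have length at most two, and some row has two entries of the same sign, then there is a lifter with share $\Omega(1/\sqrt{\log N})$. More generally, an $\alpha$-estimator gives share $\Omega(1/\alpha(N^{O(1)}))$. Conversely, a nonincreasing share $\theta(N)$ gives an $O(1/\theta(O(V^2)))$-estimator.*
3. *If some row has length at least three, then there is no strict lifter unless P = NP.*

*The algorithms also accept $F$ and the rows as part of their input.*

### 2.3 Discussion

In case 2, no constant share is possible if the Unique Games Conjecture holds and P ≠ NP [5]. A recent preprint [24] shows that Min-UnCut, a special case of Min 2CNF Deletion, is NP-hard to approximate within any constant. This gives the same conclusion from P ≠ NP alone.

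Li and Hao measure precision by volume. We use support functions because a verifier ultimately bounds linear functions of the layer. By this measure, methods based on proper subgroups of neurons give no guarantee on octagons.

**Example 2.5.** Let $F=|\cdot|$, which is *ReLU* up to a linear change of the $(x,y)$ coordinates. For odd $n\ge3$, take

$$X=\{x\in[-1,1]^n:|x_i+x_{i+1}|\le1\text{ for all }i\},$$

with cyclic indices, and the objective $\sum_iy_i$. The point $(0,\mathbf 1)\in\mathit{Cart}$ has value $n$. Every $x\in X$ has two adjacent coordinates with nonnegative product, so the value over *Conv* is at most $n-1$.

Now fix any $j$. Let $x_j=0$, and let the other coordinates alternate between $1$ and $-1$. Both $x$ and $-x$ lie in $X$. Averaging their lifts shows that $(0,\mathbf 1)$ satisfies every valid inequality that omits $y_j$. Hence all proper subgroups together close none of the gap. □

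## 3 Support Grid

This section constructs the discretization used by our algorithm.

### 3.1 Two-Variable Polytopes

A *half-line condition* has the form $x_i\le t$ or $x_i\ge t$. The next lemma is classical, and its second part is the Baker–Pixley argument [3].

**Lemma 3.1.** *A two-variable polytope $P$ is closed under $\operatorname{med}$. If every two of $r\ge2$ half-line conditions hold together somewhere in $P$, then all $r$ hold together somewhere in $P$.*

*Proof.* Let three points satisfy $g(x_i)+g'(x_j)\ge0$, with $g,g'$ affine. At least two of them have $g$-value at most that of the median point, and likewise for $g'$. One point has both properties, so the median satisfies the inequality.

For the second claim, use induction on $r$. If $r\ge3$, choose for each $j=1,2,3$ a point of $P$ that satisfies all conditions except possibly the $j$-th. Every condition holds at two of these points, and hence at their median. □

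### 3.2 The Construction

Let $P\subset\mathbb R^n$ be a nonempty two-variable polytope. Let $w_1,\dots,w_m$, with $m\ge1$, be two-variable affine functions that map $P$ into $[0,1]$, and put $w=\sum_ew_e$. Let $A_1,\dots,A_n$ be sets of at most $K$ rationals each. An *$A$-box* is a product of closed intervals, possibly single points, whose $i$-th factor has its endpoints in $A_i$.

**Definition 3.2 (Support Grid).** A product $T=\prod_iT_i$ of finite sets is a *support grid* if, for every $A$-box $B$ that meets $P$, some $z\in T\cap P\cap B$ satisfies

$$w(z)\le2\min_{P\cap B}w+1 .$$

One grid must therefore serve exponentially many boxes. We use the regularized cost $\Phi=\sum_e(w_e+w_e^2)$ and the parameters

$$\tau=\frac1{400m^3},\qquad\eta=\frac1{2m},\qquad\sigma=\frac{\tau\eta}{n+1},\qquad D=\frac{4n^2}{\tau\sigma}.$$

**Algorithm 1: `SupportGrid`**

1. For each coordinate $v$, collect in $R_v$ the minimum and maximum of $x_v$ on $P$ and on each nonempty set $P\cap J$. Here $J$ ranges over the conditions $x_i\le t$ and $x_i\ge t$ with $t\in A_i$.
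2. For all $v$, all $L\le U$ in $R_v$, and all $t=L+j(U-L)/D$ with $j=0,\dots,D$, compute a minimizer $p^{v,t}$ of $\Phi$ on $P\cap\{x_v=t\}$.
3. Let $T_i$ consist of the $i$-th coordinates of all points $p^{v,t}$.

**Theorem 3.3.** *Algorithm 1 computes a support grid in polynomial time. Each $|T_i|$ is bounded by a polynomial in $n$, $m$ and $K$ alone.*

We have $|R_v|\le4nK+2$ and $D=O(n^3m^7)$. Step 2 solves convex quadratic programs, which can be done exactly in polynomial time [15]. This gives the bounds on size and time. The rest of the section proves that $T$ is a support grid.

### 3.3 A Diagonal Near the Optimum

Fix an $A$-box $B$ with $Q=P\cap B\ne\emptyset$, and let $x^\circ$ minimize $\Phi$ on $Q$. Let $r_v$ be the length of the range of $x_v$ on $Q$. Call $v$ *free* if $r_v>0$, and *pinned* otherwise.

**Lemma 3.4.** *Both endpoints of the range of $x_v$ on $Q$ belong to $R_v$. Moreover, there are $q^+,q^-\in Q$ with $|q_v^+-q_v^-|\ge r_v/(2n^2)$ for all $v$.*

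*Proof.* Let $U$ be the least of the numbers $\max_{P\cap J}x_v$, over the $2n$ conditions $J$ that define $B$. These conditions and $x_v\ge U$ are pairwise satisfiable in $P$. By Lemma 3.1, $\max_Qx_v=U\in R_v$. The minimum is symmetric.

Next choose $\delta^v\in Q-Q$ with $\delta^v_v=r_v$, and let $s_1,\dots,s_n$ be independent and uniform in $[-1,1]$. The vector $\frac1n\sum_vs_v\delta^v$ lies in the symmetric convex set $Q-Q$. For free $v$, conditioned on the other $s_i$, its $v$-th coordinate is uniform on an interval of length $2r_v/n$. That coordinate has absolute value below $r_v/(2n^2)$ with probability at most $1/(2n)$. A union bound finishes the proof. □

Consider the segment in $Q$ with endpoints $(1-\tau)x^\circ+\tau q^\pm$. Apply an invertible affine change to each coordinate separately, so that the segment becomes

$$\{sd:-1\le s\le1\},\qquad d_v=\begin{cases}1&v\text{ free},\\0&v\text{ pinned}.\end{cases}$$

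Such changes preserve medians, boxes and two-variable functions. We use these coordinates for the rest of the proof, and write $\dot\ell$ for the linear part of an affine function $\ell$.

The function $t+t^2$ is 3-Lipschitz on $[0,1]$. Hence, for $|s|\le1$,

$$|w_e(sd)-w_e(x^\circ)|\le\tau,\qquad|\dot w_e(d)|\le\tau/2,\qquad\Phi(sd)\le\Phi(x^\circ)+3m\tau.\tag{1}$$

Call $p^{v,t}$ *central* if $v$ is free and $t\in[0,1/4]$ in the new coordinates. Let $T_i^*\subseteq T_i$ be the set of $i$-th coordinates of central points. The range of a free coordinate on $Q$ now contains $[-1,1]$ and has length at most $4n^2/\tau$. By Lemma 3.4 and the choice of $D$,

$$T_v^*\text{ meets every interval }[s,s+\sigma]\subseteq[0,1/4]\quad\text{for every free }v.\tag{2}$$

For pinned $v$, the choice $L=U$ gives $0\in T_v$.

A term with two free variables $x_i,x_j$ can be written as

$$w_e(x)=w_e(0)+\kappa_e(x_i-x_j)+\dot w_e(d)\,x_j.\tag{3}$$

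Call it *stiff* if $|\kappa_e|\ge1/\tau$. Stiff terms are the obstacle to rounding, because $\kappa_e$ may be exponentially large.

### 3.4 The Exchange Argument

Central points were computed without knowing $B$. The next lemma shows that, near the diagonal, they nevertheless agree with the optimum on all stiff terms.

**Lemma 3.5 (Exchange).** *Let $p$ be central and $\tilde p=\operatorname{med}(0,p,d/4)$. Then $\tilde p\in Q$, and $|\kappa_e|\,|\tilde p_i-\tilde p_j|\le\eta$ for every stiff term $w_e$ with variables $x_i,x_j$.*

*Proof.* The median of $p$ and two points of $Q$ lies in $P$ by Lemma 3.1. It lies in $B$ because each of its coordinates is between those of the two points. In particular, $\tilde p\in Q$.

Assume $\tilde p_i\ne\tilde p_j$, and put $\Delta=|p_i-p_j|$. The interval between $p_i$ and $p_j$ meets $[0,1/4]$. By (3),

$$1\ge|w_e(p)-w_e(0)|\ge\Delta/\tau-(\tau/2)(1/4+\Delta),$$

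so $\Delta\le2\tau$. Put $s=\min(p_i,p_j)\in[-2\tau,1/4]$ and $\omega=\Delta/2\le\tau$. We move a thin layer from $p$ to the diagonal point $sd$:

$$q=\operatorname{med}\big(sd,\,p,\,(s+\omega)d\big)\in Q,\qquad g=q-sd,\qquad p'=\frac{p-g}{1+\omega}.$$

Thus $g_v=0$ for pinned $v$. For free $v$ we have $g_v=\chi(p_v-s)$, where $\chi(y)=\operatorname{med}(0,y,\omega)$.

*Step 1: the layer on two coordinates.* For any two coordinates there are $\vartheta\in[0,1]$ and $\nu\in[0,\omega]$ such that, on these coordinates,

$$g=\vartheta(p-sd)+\nu d.\tag{4}$$

If at most one is free, or if $p$ has the same value on both, this holds with $\vartheta=0$. Otherwise let $y<y'$ be the two values of $p-sd$. Take $\vartheta$ and $\nu$ to be the slope and intercept of the secant of $\chi$ through $y$ and $y'$. Clearly $\vartheta\in[0,1]$. There are four cases for $\nu$:

- if $y'\le0$, then $\nu=0$;
- if $y\le0\le y'$, then $\nu$ lies between $\chi(y)$ and $\chi(y')$;
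- if $0\le y\le\omega$, then $\nu=(1-\vartheta)y$;
- if $y\ge\omega$, then $\nu=\omega$.

For the pair $i,j$ the two values are $0$ and $2\omega$, so $\vartheta=1/2$.

*Step 2: $p'$ is feasible.* By (4), every two-variable affine $\ell$ satisfies

$$\begin{aligned}\ell(q)&=(1-\vartheta)\ell(sd)+\vartheta\ell(p)+\nu\dot\ell(d),\\ \ell(p-g)&=\vartheta\ell(sd)+(1-\vartheta)\ell(p)-\nu\dot\ell(d),\end{aligned}\tag{5}$$

with the $\vartheta,\nu$ of its pair of coordinates. Also,

$$\ell(p')=\frac{\ell(p-g)+\omega\ell(0)}{1+\omega}.\tag{6}$$

If $\ell\ge0$ is a constraint of $P$, then $|\dot\ell(d)|\le\ell(0)$ because $\pm d\in P$. So $\ell(p-g)\ge-\omega\ell(0)$ and $\ell(p')\ge0$. Hence $p'\in P$.

*Step 3: the saving from the exchange.* For any term $w_f$, put $Y=w_f(sd)$ and $Z=w_f(p)$. Let

$$Y'=(1-\vartheta)Y+\vartheta Z,\qquad Z'=\vartheta Y+(1-\vartheta)Z .$$

By (1), (5) and (6), $|w_f(q)-Y'|\le\tau$ and $|w_f(p')-Z'|\le2\tau$. All these values lie in $[0,1]$. Moreover,

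$$Y'+Z'=Y+Z,\qquad Y'^2+Z'^2=Y^2+Z^2-2\vartheta(1-\vartheta)(Y-Z)^2 .$$

Sum over all terms, keeping the saving only for $w_e$, where $\vartheta=1/2$. This gives

$$\Phi(q)+\Phi(p')\le\Phi(sd)+\Phi(p)-\tfrac12\big(w_e(p)-w_e(sd)\big)^2+9m\tau.\tag{7}$$

*Step 4: the saving must be small.* Since $q\in Q$, (1) gives $\Phi(sd)\le\Phi(q)+3m\tau$.

Write $p=p^{v,t}$ with $v$ free and $t\in[0,1/4]$. Then $0\le t-p'_v\le2\omega$. So for some $\gamma\in[0,3\tau]$, the point $(1-\gamma)p'+\gamma d\in P$ has $v$-th coordinate $t$. Now $p$ is optimal among such points, $\Phi$ is convex, and $0\le\Phi\le2m$ on $P$. Therefore $\Phi(p)\le\Phi(p')+6m\tau$.

Substituting both bounds into (7) yields

$$|w_e(p)-w_e(sd)|\le6\sqrt{m\tau}=\frac{3}{10m}.$$

By (3), $w_e(p)-w_e(sd)=\kappa_e(p_i-p_j)+\dot w_e(d)(p_j-s)$. Hence $|\kappa_e|\Delta\le\frac3{10m}+\tau^2\le\eta$. Finally, $|\tilde p_i-\tilde p_j|\le\Delta$. □

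### 3.5 Rounding to the Grid

*Proof of Theorem 3.3.* We look for a grid point $z$ with $0\le z\le d$. Substitute $0$ for the pinned coordinates in the constraints of $Q$. If the remaining coefficients of a constraint have a common sign, it holds at every such $z$, because it holds at $0$ and at $d$.

Every other constraint reads $x_j\ge\varphi(x_i)$, with $i,j$ free and $\varphi$ affine and increasing. We call it an *arc*. For each stiff term we add the two arcs that express $|x_i-x_j|\le\eta/|\kappa_e|$. The diagonal satisfies all arcs, so $\varphi(s)\le s$ on $[0,1]$. By Lemma 3.5, $\tilde p$ satisfies all arcs whenever $p$ is central.

For each free $i$, start with $z_i$ equal to the least nonnegative element of $T_i^*$. While some arc $x_j\ge\varphi(x_i)$ is violated, raise $z_j$ to the least element of $T_j^*$ that is at least $\varphi(z_i)$. Record the current value of $z_i$ as the parent of the new value. Following parents gives each value a chain that starts at an initial value.

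We claim that *the values in a chain belong to distinct coordinates, and the $r$-th value is at most $r\sigma$*. For initial values this follows from (2). Consider an update whose parent is the $r$-th value of its chain, where $r\le n$ by induction. Then

$$0\le z_j<\varphi(z_i)\le z_i\le r\sigma .$$

By (2), the new value exists and is at most $(r+1)\sigma\le1/4$.

Suppose coordinate $j$ already occurs in the chain, with value $t$. Then $t=p_j=\tilde p_j$ for some central $p$. We show that every later value of the chain, including the new one, is at most the corresponding coordinate of $\tilde p$.

Indeed, let a value $t'\le\tilde p_{i'}$ have a child through the arc $x_{j'}\ge\varphi'(x_{i'})$. Then

$$0<\varphi'(t')\le\varphi'(\tilde p_{i'})\le\tilde p_{j'}=\min(p_{j'},1/4).$$

Since $p_{j'}\in T_{j'}^*$, the child is at most $p_{j'}$. It is also at most $1/4$, and hence at most $\tilde p_{j'}$.

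It follows that the new value of $z_j$ is at most $\tilde p_j=t$. But values only increase, and this update is a strict increase. This contradiction proves the claim.

The sets $T_i^*$ are finite, so the process stops at some $z\in T\cap Q$ with $0\le z_i\le n\sigma\le\tau\eta$. Every term with two free variables has $|\kappa_e|\,|z_i-z_j|\le\eta$. For stiff terms this is enforced by the arcs, and for the others it follows from $|\kappa_e|<1/\tau$. Terms with at most one free variable change by at most $\tau/2$ between $0$ and $z$. By (1) and (3), every term satisfies

$$w_e(z)\le w_e(x^\circ)+\eta+2\tau\le w_e(x^\circ)+1/m .$$

Since $w\le\Phi\le2w$ on $P$, we conclude that $w(z)\le\Phi(x^\circ)+1\le2\min_Qw+1$. □

## 4 Grid Lifting

This section proves the algorithmic statements of Theorem 2.4. Throughout, $X=\{x:\ell_e(x)\ge0,\ e=1,\dots,m\}$ is a two-variable polytope.

### 4.1 Gap Decomposition

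**Lemma 4.1.** *In polynomial time one can compute numbers $\lambda_e\ge0$ and nonnegative functions $\rho_i$ on $X_i$, affine on each piece of $F$, such that for $x\in X$,*

$$h_{\mathit{Cart}}(c)-\sum_if_i(x_i)=E(x):=\sum_i\rho_i(x_i)+\sum_e\lambda_e\ell_e(x).$$

*In particular, $G=\min_XE$.*

*Proof.* Let $\lambda$ be optimal multipliers of the constraints $\ell_e\ge0$ in the linear program for $h_{\mathit{Cart}}(c)$. Write $\sum_e\lambda_e\ell_e(x)=\mu_0+\sum_i\mu_ix_i$. A linear function attains its maximum over $\mathcal S_i$ on the graph of $F$. So duality gives

$$h_{\mathit{Cart}}(c)=\mu_0+\sum_iM_i,\qquad M_i=\max_{t\in X_i}\big(f_i(t)+\mu_it\big).$$

Take $\rho_i(t)=M_i-f_i(t)-\mu_it$. □

A *linear region* is a nonempty subset of $X$ obtained by restricting each coordinate to one piece of $F$. Minimizing $E$ on a linear region is a linear program of polynomial size. We can therefore compute $\Lambda\ge1$, of polynomial bit length, such that each of these minima lies in $\{0\}\cup[1/\Lambda,\Lambda]$. The same then holds for $G$.

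### 4.2 Discretization at One Scale

For $\Gamma>0$, put $w_e=\lambda_e\ell_e/\Gamma$ and $P_\Gamma=\{x\in X:w_e(x)\le1\text{ for all }e\}$. Let $A_i$ contain the endpoints of $X_i$ and the breakpoints of $F$ in $X_i$. On each piece where $\rho_i$ is not constant, add the points where $\rho_i\in\{0,\Gamma/n,2\Gamma/n,\dots,\Gamma\}$. Then $|A_i|=O(nk)$. If $P_\Gamma\ne\emptyset$, let $T^\Gamma$ be the output of Algorithm 1 on these data.

**Lemma 4.2.** *If $G\le\Gamma$, then $P_\Gamma\ne\emptyset$ and some $z\in T^\Gamma\cap X$ has $E(z)\le4\Gamma$.*

*Proof.* Let $x^*$ minimize $E$. All terms of $E$ are nonnegative, so $x^*\in P_\Gamma$ and $\rho_i(x_i^*)\le\Gamma$. Let $B$ be the smallest $A$-box containing $x^*$. By the choice of $A_i$, we have $\rho_i\le\rho_i(x_i^*)+\Gamma/n$ on its $i$-th side. Theorem 3.3 gives $z\in T^\Gamma\cap P_\Gamma\cap B$ with

$$E(z)\le\sum_i\rho_i(x_i^*)+\Gamma+2\sum_e\lambda_e\ell_e(x^*)+\Gamma\le2G+2\Gamma\le4\Gamma.\qquad\square$$

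### 4.3 Clause Encoding

We use the standard threshold encoding of ordered variables [12, 13].

**Lemma 4.3.** *Given nonempty finite sets $T_i\subseteq X_i$, one can build in polynomial time hard 2-clauses and nonnegatively weighted 2-clauses on $\sum_i|T_i|$ variables with the following property. The assignments satisfying the hard clauses correspond to the points $x\in X\cap\prod_iT_i$, and the assignment of $x$ falsifies weight $E(x)$.*

*Proof.* Use a variable $[x_i\ge t]$ for each $t\in T_i$. Hard clauses say that the first variable of each coordinate is true and that every other variable implies its predecessor. On the grid, each strict or non-strict threshold condition is then a literal. A conjunction of two such conditions is the falsification of one 2-clause.

Write $\ell_e(x)=g(x_i)-g'(x_j)$ with $g,g'$ affine, possibly constant. Let $s_1<s_2<\cdots$ list $g(T_i)\cup g'(T_j)$. Then $\ell_e(x)<0$ exactly when $g(x_i)\le s_r<g'(x_j)$ for some $r$. We forbid these conjunctions by hard clauses. When $\ell_e(x)\ge0$,

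$$\ell_e(x)=\sum_r(s_{r+1}-s_r)\,\mathbb 1\big[g'(x_j)\le s_r<g(x_i)\big].$$

Also, $\rho_i(x_i)=\sum_{t\in T_i}\rho_i(t)\,\mathbb 1[t\le x_i\le t]$. These identities give the weighted clauses. □

### 4.4 The Lifter

By Theorem 3.3, the encoding of $T^\Gamma$ has at most $N^{O(1)}$ variables, whatever $c$ and $\Gamma$ are. Let the integer $\alpha\ge1$ bound the ratio of the estimator at this size.

**Algorithm 2: `GridLift`**

1. Compute $h_{\mathit{Cart}}(c)$, $E$ and $\Lambda$.
2. For each integer power of two $\Gamma\in[1/(16\alpha\Lambda),\,2\Lambda]$:
   - If $P_\Gamma=\emptyset$, accept $\Gamma$.
   - Otherwise encode $T^\Gamma$ by Lemma 4.3, give each hard clause weight $16\alpha\Lambda$, and run the estimator. Accept $\Gamma$ if the estimate exceeds $4\Gamma$.
3. Return $h_{\mathit{Cart}}(c)$ minus the largest accepted $\Gamma$, or $h_{\mathit{Cart}}(c)$ if none is accepted.

**Theorem 4.4.** *Algorithm 2 is a polynomial-time lifter with share $1/(8\alpha)$ on all two-variable polytopes.*

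*Proof.* If $\Gamma\ge G$, then $P_\Gamma\neq\emptyset$ and $\mathrm{OPT}\le4\Gamma$ by Lemma 4.2, so $\Gamma$ is not accepted. The returned constraint is therefore valid.

If $G>0$, the algorithm tries some $\Gamma\in[G/(8\alpha),G/(4\alpha))$. If $P_\Gamma$ is empty, this $\Gamma$ is accepted. Otherwise every assignment either falsifies a hard clause or encodes a point of $X$, so $\mathrm{OPT}\ge G$. The estimate is then at least $G/\alpha>4\Gamma$, and again $\Gamma$ is accepted.

There are $O(\log(2\alpha\Lambda))$ scales, and each takes polynomial time. □

With Theorem 2.3 the share is $\Omega(1/\sqrt{\log N})$. For *ReLU* on octagons this is $\Omega(1/\sqrt{\log n})$.

### 4.5 Cutting Planes and Smooth Activations

Inside a larger verification problem, one often has a spurious point rather than a direction. The ellipsoid argument of Carr and Vempala [4] finds the direction.

**Corollary 4.5.** *For two-variable polytopes there is $\theta=\Omega(1/\sqrt{\log N})$ with the following property. Given a point $q\notin\theta\,\mathit{Conv}+(1-\theta)\,\mathit{Cart}$, one can find in expected polynomial time an inequality that is valid for $\mathit{Conv}$ and violated by $q$.*

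*Proof.* Take $\alpha$ from Theorem 2.3 and put $\theta=1/(8\alpha)$. Given $c$, round every instance built by Algorithm 2, and keep the best resulting point $z\in X$. Let $x$ be a vertex minimizing $E$ on a linear region containing $z$. If $G>0$, the scale $\Gamma\in[G,2G)$ shows that $E(x)\le8\alpha G$. If $G=0$, the smallest scale gives $E(x)<1/\Lambda$, so $E(x)=0$.

Let $p$ be a vertex of *Cart* that is optimal for $c$, and put $r(c)=\theta(x,F(x))+(1-\theta)p$. Then

$$\langle c,r(c)\rangle=h_{\mathit{Cart}}(c)-\theta E(x)\ge h_{\mathit{Conv}}(c).$$

The points $r(c)$ belong to a finite set $R\subset\theta\,\mathit{Conv}+(1-\theta)\,\mathit{Cart}$, and their bit lengths are polynomially bounded independently of $c$.

Run the ellipsoid method [9] on the nonempty polyhedron $\{c:\langle c,q-r\rangle\ge1\text{ for all }r\in R\}$. Answer a query $c$ with the constraint of $r(c)$ whenever that constraint is violated. After polynomially many queries we reach a $c$ for which it holds. Then $\langle c,\cdot\rangle\le\langle c,r(c)\rangle$ is the required inequality. □

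Smooth activations can be handled with an additive error. Suppose $|F-\tilde F|\le\varepsilon$ on every $X_i$, where $\tilde F$ has $k$ linear pieces. Replacing $F$ by $\tilde F$ changes each support function by at most $\varepsilon\|b\|_1$. Adding this amount to the output for $\tilde F$ gives a valid bound

$$h\le h_{\mathit{Cart}}(c)-\theta G+2\varepsilon\|b\|_1 .$$

For *Sigmoid* and *Tanh*, $k=O(1/\varepsilon)$ suffices.

### 4.6 Monotone Templates

Case 1 of Theorem 2.4 follows from classical lattice arguments [29]; see [11] for a similar use. We include the proof to complete the classification.

*Proof of Theorem 2.4(1).* Write

$$\sum_if_i(x_i)=\psi(x)+\sum_j\gamma_j\max(0,x_{i(j)}-t_j),$$

where $\psi$ is separable, concave and piecewise linear, and $\gamma_j>0$. For a set $S$ of indices $j$, let

$$g(S)=\max_{x\in X}\Big[\psi(x)+\sum_{j\in S}\gamma_j(x_{i(j)}-t_j)\Big].$$

This is a linear program, and $h_{\mathit{Conv}}(c)=\max_Sg(S)$.

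Here $X$ is closed under coordinatewise maximum and minimum. If $x,x'$ are optimal for $S,S'$, use $x\vee x'$ for $S\cup S'$ and $x\wedge x'$ for $S\cap S'$. The total contribution of $\psi$, and of each $j\in S\cap S'$, is unchanged. The other terms do not decrease. So $g$ is supermodular, and it can be maximized in polynomial time [9]. □

## 5 Limits of Lifting

This section proves the remaining statements of Theorem 2.4.

### 5.1 Corner Cuts

Since $F$ is not affine, there are rationals $t_0$ and $\delta>0$ such that $F(t_0+\delta s)$, for $s\in[-1,1]$, is an affine function of $s$ plus a nonzero multiple of $|s|$. The substitution $x=t_0\mathbf 1+\delta s$ preserves $\mathcal T$-polytopes and zonotopes. It maps *Cart* and *Conv* to their counterparts for $|\cdot|$ by one invertible affine map. We may thus assume that $F=|\cdot|$, provided $X\subseteq[-1,1]^n$.

Scale a row $r$ so that $\min_j|r_j|=1$. Its *corner cut* is the template inequality

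$$\sum_j|r_j|\big(1-\operatorname{sgn}(r_j)\,x_j\big)\ge1 .$$

Among points with coordinates in $\{-1,0,1\}$, it excludes only $\operatorname{sgn}(r)$. A row with two positive entries, and its negation, give

$$\mathrm{NAND}(x,x'):\ r_1(1-x)+r_2(1-x')\ge1,\qquad\mathrm{OR}(x,x'):\ r_1(1+x)+r_2(1+x')\ge1 .$$

Both reductions use a neuron $x_\ell$ for each literal $\ell$, and impose NAND and OR on each pair $(x_\ell,x_{\bar\ell})$. Every cut will involve at least two neurons that are not fixed by their bounds. Setting all unfixed neurons to $0$ is therefore feasible, and remains so if any one of them is moved to $\pm1$. Hence *Cart* contains a point with $y_i=1$ for every unfixed neuron. For an objective $\sum_ib_iy_i$ with $b\ge0$ supported on these neurons,

$$G=\min_{x\in X}\sum_ib_i(1-|x_i|).\tag{8}$$

### 5.2 Two Entries of the Same Sign

*Proof of the converse in Theorem 2.4(2).* Take an instance of Min 2CNF Deletion with total weight $W$. After merging repeated clauses, it has $O(V^2)$ clauses. For each clause $C=\ell_1\vee\ell_2$, add a neuron $x_C$ and impose $\mathrm{NAND}(x_C,x_{\bar\ell_1})$ and $\mathrm{OR}(x_C,x_{\ell_2})$. Let $b_C$ be the weight of $C$, and let $b_\ell=W$.

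Given an assignment, set $x_\ell=1$ for true literals and $x_\ell=-1$ for false ones. Set $x_C=1$ if $\ell_1$ is true, $x_C=-1$ if only $\ell_2$ is true, and $x_C=0$ otherwise. This point is feasible, so $G\le\mathrm{OPT}$ by (8).

Conversely, let $x\in X$ and $\gamma=1/(r_1+r_2)$. Call a neuron *decided* if $1-|x_i|<\gamma$. Two decided neurons cannot both be positive under NAND, or both be negative under OR. If some literal neuron is undecided, the cost in (8) is at least $\gamma W$. Otherwise the signs of the literal neurons define an assignment, and the neuron of every falsified clause is undecided. In both cases the cost is at least $\gamma\,\mathrm{OPT}$.

A lifter with share $\theta$ thus yields $\theta\gamma\,\mathrm{OPT}\le h_{\mathit{Cart}}(c)-h\le\mathrm{OPT}$, on an instance with $N=O(V^2)$. □

### 5.3 Three Variables

*Proof of Theorem 2.4(3).* Take a row of length at least three. After reordering and possibly negating it, $r_1,r_2>0$. We can delete a summand of a corner cut by assigning it a fresh neuron that is fixed at $\operatorname{sgn}(r_j)$. This gives NAND, OR, and a cut on three neurons that excludes $(1,1,\operatorname{sgn}r_3)$.

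Take a 3-CNF formula with three distinct variables in each clause. For a clause $\ell_1\vee\ell_2\vee\ell_3$, apply the three-neuron cut to $(x_{\bar\ell_1},x_{\bar\ell_2},x_{\bar\ell_3})$ if $r_3>0$, and to $(x_{\bar\ell_1},x_{\bar\ell_2},x_{\ell_3})$ otherwise. Use the objective $\sum_\ell y_\ell$.

By (8), $G=0$ exactly when the formula is satisfiable. A strict lifter therefore returns $h<h_{\mathit{Cart}}(c)$ exactly when the formula is unsatisfiable. □

## 6 Zonotopes and Ellipsoids

This section treats $X=\{Wu+x^0:u\in\mathcal B\}$, where $W$ is arbitrary and $\mathcal B$ is the cube $[-1,1]^d$ or the Euclidean unit ball. These are the inputs of a first layer under $\ell_\infty$ and $\ell_2$ perturbations.

### 6.1 Triangle Decomposition

Let $F$ be convex, and let $\bar f_i$ be the concave envelope of $f_i$ on $X_i=[\underline x_i,\overline x_i]$. If $b_i\le0$, then $\bar f_i=f_i$. Otherwise $\bar f_i$ is the chord. Writing $f_i$ as an affine function plus positive multiples of shifted *ReLU*s shows that $\bar f_i-f_i$ is a sum of *tents*

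$$\min\big(\gamma(x_i-\underline x_i),\ \gamma'(\overline x_i-x_i)\big),\qquad\gamma,\gamma'>0 .$$

There is one tent for each interior kink. For *ReLU*, it is the vertical thickness of the support triangle of [17]. Let $\rho=\sum_j\rho_j$ be the sum of all tents, viewed as functions of $u$. Then

$$G=\min_{u\in\mathcal B}\big(\psi(u)+\rho(u)\big),\qquad\psi=h_{\mathit{Cart}}(c)-\sum_i\bar f_i\ge0,\tag{9}$$

and $\psi$ is convex and piecewise linear.

### 6.2 Zonotopes

Call $c=(a,b)$ an *upper direction* if $b\ge0$.

**Theorem 6.1.** *For convex $F$ and upper directions, zonotopes admit a polynomial-time lifter with share $\Omega(1/\sqrt{\log(N+d)})$. For any fixed non-affine $F$ and unrestricted directions, they admit no strict polynomial-time lifter unless P = NP.*

*Proof.* For an upper direction $\psi$ is affine. The objective in (9) is then concave, so we may restrict $u$ to $\{-1,1\}^d$. Write each tent $\min(g,g')$ as the minimum of $zg+(1-z)g'$ over a new variable $z\in\{0,1\}$.

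Every nonnegative affine function on the cube is a nonnegative combination of $1$ and the functions $1\pm u_j$. Hence (9) is exactly an instance of Min 2CNF Deletion on at most $d+nk$ variables, plus a known nonnegative constant. Apply Theorem 2.3.

For the lower bound, take $F=|\cdot|$ as in Sect. 5.1, and a 3-CNF formula on $d$ variables. Use neurons $x_j=u_j$. For each clause $C$ add $x_C=-(1+s_C)/4\in[-1,1]$, where $s_C$ is the sum of its three literal values $\pm u_j$. The objective

$$\sum_jy_j-\sum_C(x_C+y_C)$$

has maximum $d$ over *Cart*, attained with $u=0$. It has maximum $d$ over *Conv* exactly when the formula is satisfiable. □

### 6.3 Ellipsoids

Neuron bounds now involve square roots. We therefore count exact real operations and calls to an exact solver for second-order cone programs.

**Theorem 6.2.** *For convex $F$ and every fixed $\varepsilon\in(0,1)$, ellipsoids admit a lifter with share $1-\varepsilon$ in all directions. It uses polynomially many operations and cone programs of polynomial size.*

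*Proof.* For a unit vector $v$, put $\delta_v(u)=1-\langle v,u\rangle$. After rescaling its coefficients, each tent has the form $\rho_j=\min(\gamma_j\delta_{v_j},\gamma_j'\delta_{-v_j})$. Call the vectors $\pm v_j$ *poles*. If there are none, then $G=0$. Otherwise we cover the ball by convex cells. On each cell we compute a lower bound on $\min(\psi+\rho)$ that is within a factor $1-\varepsilon$ of that minimum. Subtracting the least of these bounds from $h_{\mathit{Cart}}(c)$ gives the lifter.

The quantity $\sqrt{2\delta_v(u)}$ is the distance between $(u,\sqrt{1-\|u\|^2})$ and $(v,0)$. So these square roots obey the triangle inequality.

*Caps.* Choose a power of two $r_0\le1/2$ so small that two properties hold on the cap $\{\delta_o\le r_0\}$ of every pole $o$. First, each tent with pole $o$ equals its $\delta_o$ side. Second, every other tent is within a factor $1\pm\varepsilon/2$ of its value at $o$. The input is rational, so $\log(1/r_0)$ can be taken polynomial in its length.

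On the cap, replace each tent of the second kind by $1-\varepsilon/2$ times its value at $o$. One cone program then gives the required bound.

*Shells.* The rest of the ball is covered by the cells

$$\{u\in\mathcal B:\ r\le\delta_o(u)\le2r,\ \ \delta_o(u)\le\delta_v(u)\text{ for all poles }v\},$$

where $o$ is a pole and $r\in[r_0,1/2]$ is a power of two. Fix a nonempty cell, and put $m_v=r+\delta_v(o)$. On the cell,

$$\delta_v(u)\le2\delta_o(u)+2\delta_v(o),\qquad\delta_v(o)\le4\delta_v(u),\qquad r\le\delta_v(u).$$

Hence $m_v/5\le\delta_v(u)\le4m_v$. Put $M_j=\min(\gamma_jm_{v_j},\gamma_j'm_{-v_j})$ and $M=\sum_jM_j$. The minimum $G'$ of $\psi+\rho$ on the cell is at least $M/5$.

The identity $\delta_v(u)=\delta_v(o)+\delta_o(u)-\langle v-o,u-o\rangle$ gives $\delta_v(u)=m_v\langle\xi_v,\zeta(u)\rangle$, where

$$\xi_v=\frac{\big(\delta_v(o),\ r,\ \sqrt r\,(o-v)\big)}{m_v},\qquad\zeta(u)=\Big(1,\ \frac{\delta_o(u)}r,\ \frac{u-o}{\sqrt r}\Big).$$

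Here $\|\xi_v\|=1$ and $\|\zeta(u)\|\le3$. A side $\gamma\delta_v$ of $\rho_j$ with $\gamma m_v>20M_j$ never attains the minimum on the cell, so we may replace it by a copy of the other side. Thus

$$\rho_j/M_j=\min\big(\langle\xi,\zeta\rangle,\langle\xi',\zeta\rangle\big)=\big\langle\tfrac{\xi+\xi'}2,\zeta\big\rangle-\big|\big\langle\tfrac{\xi-\xi'}2,\zeta\big\rangle\big|$$

for vectors $\xi,\xi'$ that depend on $j$ and have norm at most $20$.

Draw $s$ independent indices with probabilities $M_j/M$. Let $\hat\rho$ be the average of the corresponding functions $M\rho_j/M_j$, so that $\mathbb E\hat\rho=\rho$. Symmetrization and the contraction principle [16] give

$$\mathbb E\sup_u(\rho-\hat\rho)\le\frac{2M}s\cdot2\cdot20\cdot3\sqrt s=\frac{240M}{\sqrt s},$$

where $u$ ranges over the cell. For $s=\lceil(1200/\varepsilon)^2\rceil$ it follows that

$$(1-\varepsilon)G'\le\mathbb E\min_u(\psi+\hat\rho)\le G'.$$

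We compute this expectation exactly, by enumerating all samples and all choices of one side for each sampled tent. This takes at most $(2nk)^s$ cone programs per cell. □

## 7 Related Works

This section places our results among work on DNN verification, two-variable optimization and complexity classification.

### 7.1 DNN Verification

Salman et al. [25] identified the barrier for single-neuron relaxations. The methods k-ReLU [28], PRIMA [22], WraLU [18] and STM [17] go beyond it on groups of neurons, and Shmuel and Katz [26] study partial multi-neuron relaxations. Exact hulls are known for one neuron with many box-constrained inputs [2]. Mao, Zhang and Vechev [19] show that even exact layerwise hulls are incomplete for deep networks. Our question is how closely one such hull can be approached efficiently.

In global optimization, Dey and Kocuk [7] compare relaxations of coordinatewise powers over a polyhedron and prove worst-case distance bounds. To our knowledge, none of these works guarantees a fraction of the gap for every instance and direction of a whole layer.

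### 7.2 Two-Variable Optimization

The closest precedents concern discrete variables. Roof duality [10] rewrites a quadratic Boolean objective as a bound plus nonnegative terms, and Lemma 4.1 is a continuous analogue. The excess of vertex cover over its matching bound is known to be tied to Min 2CNF Deletion [21]. Threshold encodings [12, 13] handle larger ordered domains, at a cost that grows with the number of values. Theorem 3.3 removes this dependence for continuous variables and arbitrary coefficients.

Condensed time-expanded networks [8] serve a similar purpose for flows over time, but they relax the time horizon. A support grid keeps every constraint exactly. The layer exchange in Lemma 3.5 is modeled on translation submodularity [23].

### 7.3 Complexity Classification

Min 2CNF Deletion is one of the levels in the classification of Boolean minimization problems by Khanna et al. [14]. DeHaan, Huang and Lee [6] study constant-factor approximation of minimum-cost constraint satisfaction over finite domains. They show that closure under a majority operation does not suffice, assuming the Unique Games Conjecture. Theorem 2.4 differs in having continuous domains and in approximating the excess over a linear relaxation.

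## 8 Conclusion

For one piecewise linear, non-affine activation layer over a template domain, and assuming P ≠ NP, a precision gain can be guaranteed in polynomial time exactly when every row has at most two variables. Outside the monotone case, the attainable share is governed by Min 2CNF Deletion and is $\Omega(1/\sqrt{\log N})$.

Our algorithms generate constraints on demand, have running times of high degree, and have not been implemented. Their guarantees concern a single layer and do not by themselves bound the error of a deep network. It remains open whether a construction as light as STM can achieve a comparable share on octagons.
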